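# How Often Must a Causal Bandit Change Its Intervention?

Claude

*Autonomous unpublished manuscript*

## Introduction

Many interventions are cheap to keep and expensive to change. A farmer can use a greenhouse for decades, but she cannot exchange it for an irrigation system and back again every season. Before she experiments, she will want to know how many changes, and how many different investments, good performance requires.

The draft [1] studies a bandit in which $N$ independent binary variables cause the reward through an arbitrary function, and the learner may set one variable per round. The same model appears in [2] as the *parallel bandit*. When the variables are balanced, the algorithm of [1] observes and then commits, so it changes action once. Its regret is $\tilde O(T^{2/3})$. EXP4 achieves $O(\sqrt{T\log N})$ on this problem by the bounds of [3, 4], but it redraws its action every round. We ask what lies between these extremes.

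Every round says something about every arm, so one might expect about $\log\log T$ changes to be enough. They are not. While $do(X_1=1)$ is in force, the learner sees only half of the possible configurations. It must fill in the other half from older and scarcer data, and each further intervention only halves the missing part. We show that when $N\ge\log_2T$, each change improves the regret by a factor $2^{1/3}$, until $\sqrt T$ is reached after about $\frac12\log_2T$ changes.

The closest earlier work is by Simchi-Levi and Xu [5], who determine the regret of the unstructured $K$-armed bandit under a switching budget. There, $\Theta(K\log\log T)$ switches are necessary and sufficient for near-optimal regret (see also [6, 7]). These results say little when there are far more arms than switches, which is the case where causal structure helps most. Work on causal and mediator feedback treats unrestricted switching [4, 8] or charges for each round of intervention [9]. We know of no earlier bounds on the number of changes this model needs.

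We borrow several tools. Arm elimination is from [10], and the grid $T^{1-2^{-h}}$ is from [6, 7]. From [5] we take the ideas of carrying an arm over between batches, and of forcing visits to a set of arms in successive time windows. Our estimator is a form of multiple importance sampling [11], and the separate treatment of rare arms comes from [1, 2].

## Problem Formulation

Let $N,T\ge2$. In round $t$ the learner chooses an action $A_t$. This is either an *arm* $(i,j)$, meaning $do(X_i=j)$, or the observation $\emptyset$. Each variable that is not set is drawn independently, with $P(X_i=1)=q_i$. The learner then sees the configuration $X_t\in\{0,1\}^N$ and a reward $Y_t\sim\mathrm{Bernoulli}(r(X_t))$, where $r$ is unknown and arbitrary.

Let $\mu_a$ be the mean reward of action $a$. Its gap is $\Delta_a=\mu^*-\mu_a$, and the regret is $R_T=\mathbb E\sum_t\Delta_{A_t}$. For every $i$, the mean $\mu_\emptyset$ is a convex combination of $\mu_{i,0}$ and $\mu_{i,1}$, so some arm is optimal.

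A *switch* is a round $t\ge2$ with $A_t\ne A_{t-1}$. Let $R^*(T,S)$ be the minimax regret, over all $r$, of policies that never make more than $S$ switches.

For the analysis, relabel so that $q_1\le\dots\le q_N\le\frac12$. For $\lambda\ge1$, define
$$\sigma_k=q_1+\dots+q_k,\qquad \kappa(\lambda)=\max\{k\le N:\sigma_k\le\lambda\},\qquad m=\kappa(1)\ge2 .$$
This $m$ is within a factor two of the imbalance parameter of [1]. Since $\sigma_k/k$ is nondecreasing,
$$\kappa(c\lambda)\le c(\kappa(\lambda)+1)\le2c\,\kappa(\lambda)\qquad(c\ge1).\tag{1}$$
We write $\Lambda=10\log(NT)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

## Results

For balanced variables we determine the whole trade-off, up to logarithmic factors that we have not optimized.

**Theorem 1.** *Let $q_i=\frac12$ for all $i$. For $S\ge2$ write $S-1=\ell(N-1)+k$ with $\ell\ge0$ and $1\le k\le N-1$. For $S=1$ put $\ell=k=0$. Define*
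$$\Psi=\left(\frac{T^2}{2^{\,k+(N-1)(1-2^{-\ell})}}\right)^{1/(4-2^{-\ell})}.$$
*Then*
$$\frac{\sqrt T+\Psi}{\log^3T}\ \lesssim\ R^*(T,S)\ \lesssim\ \Lambda^4(\sqrt T+\Psi).$$
*For $S<N$, the same bounds hold for learners that may switch freely but may use at most $S$ different arms.*

For $S\le N$ the theorem reads
$$R^*(T,S)=\tilde\Theta\big(\sqrt T+2^{-S/3}\,T^{2/3}\big).$$
So the $T^{2/3}$ rate of [1] is optimal for every bounded budget $S\le N$. If $\log_2T\le N\le T^{O(1)}$, then $(\frac12+o(1))\log_2T$ switches are necessary and sufficient for regret $\tilde O(\sqrt T)$.

For fixed $N$ and $S\ge2$, the exponent of $T$ is $1/(2-2^{-b})$ with $b=\lceil\frac{S-1}{N-1}\rceil$. A classical bandit with the same $2N$ arms has $b=\lfloor\frac{S-1}{2N-1}\rfloor$ [5].

For general $q$ the benchmark is $\sqrt{mT}$, because the simple regret is $\Omega(\sqrt{m/T})$ [2, Theorem 2]. We find the number of switches needed to approach this benchmark, up to a universal constant.

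**Theorem 2.** *Let $q$ be arbitrary, and suppose $L=\log(T/m)$ exceeds a universal constant. Put*
$$\Phi=\sum_{h=0}^{\lfloor\log_2L\rfloor}\kappa(2^{-h}L).$$

*(a) Algorithm 2, which is not given $q$, has $R_T\lesssim\Lambda^3\sqrt{mT}$ for every $r$. In expectation it makes $O(\Phi)$ switches and uses $O(\kappa(L))$ different arms.*

*(b) Suppose a policy, which may know $q$, has $R_T\le e^{\sqrt L}\sqrt{mT}$ for every $r$. Then for some $r$ it makes $\Omega(\Phi)$ switches and uses $\Omega(\kappa(L))$ different arms in expectation.*

If $N\le T^{O(1)}$ and $m\le T^{1-\Omega(1)}$, then $e^{\sqrt L}$ eventually exceeds every power of $\Lambda$, and the two parts match. Thus the farmer must be prepared to buy the rarest interventions until their natural probabilities add up to about $\log T$.

When all $q_i=p$,
$$\Phi\asymp N\log\Big(1+\frac{L}{1+Np}\Big).$$
This runs from the classical $N\log L$ at $p=0$ to $L/p$ when $Np\ge L$.

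Unlike the regret, $\Phi$ is not governed by $m$ alone. For large $N$, taking all $q_i=1/m$ gives $\Phi\asymp mL$. Taking about $m$ zeros and all other $q_i=\frac12$ gives $\Phi\asymp m\log L+L$.

Both algorithms assemble the mean of one arm from pieces seen under other actions. Let $H_{(i,j)}=\{x:x_i=j\}$, and let $H_\emptyset$ be the whole cube. Let $P_a$ be the law of $X$ under $a$, and put $P=P_\emptyset$ and $p_a=P(H_a)$.

**Lemma 3.** *Let $p_a>0$ and let $b_1,b_2,\dots$ be a finite list of actions. Put $B_l=(H_a\cap H_{b_l})\setminus\bigcup_{l'<l}H_{b_{l'}}$. Then $p_{b_l}P_{b_l}(B_l)=p_aP_a(B_l)$, and*
$$0\le\mu_a-\sum_l\frac{p_{b_l}}{p_a}\,\mathbb E_{b_l}\big[Y\mathbb 1\{X\in B_l\}\big]\le P_a\Big(X\notin\bigcup_lH_{b_l}\Big).\tag{2}$$

*Proof.* By independence, $p_aP_a(x)=P(x)=p_bP_b(x)$ for $x\in H_a\cap H_b$. The sets $B_l$ partition $H_a\cap\bigcup_lH_{b_l}$. ∎

The algorithms keep a set of *active* arms, initially all of them. To *eliminate at width $\varepsilon$* is to drop every active arm whose estimate is more than $2\varepsilon$ below the largest. As long as all estimates are accurate to the width used, an optimal arm survives and every survivor has gap at most $4\varepsilon$.

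We use Bernstein's inequality in the following form. If $Z_t\in[0,\beta]$ are independent and $\sum\mathbb EZ_t^2\le v$, then $|\sum(Z_t-\mathbb EZ_t)|\le\sqrt{2vx}+\beta x$ with probability at least $1-2e^{-x}$.

## Known and Balanced q

Given $\rho>0$, define lengths for $h\ge0$ and $0\le d\le N-1$ by
$$n_{-1}=\rho,\qquad n_{h,d}=\rho\sqrt{2^d\,n_{h-1}},\qquad n_h=n_{h,N-1}.$$
With $D=2^{N-1}$, induction gives $n_{h-1}=\rho^2D(\rho D)^{-2^{-h}}$. Hence
$$n_{\ell,k}^2=T^2(\rho/\Psi)^{4-2^{-\ell}}.\tag{3}$$

**Algorithm 1.** Put $\rho=\max\{\Psi,2\sqrt T\}$. Stop as soon as $T$ rounds have been played.

1. Observe, eliminating after each round, until at least $\rho$ rounds have passed and no variable has both arms active. Arrange the active arms, now at most $N$, in a cycle.
2. Take the *steps* $(h,d)$ in lexicographic order. In each step, eliminate, and then play one arm $\lceil n_{h,d}\rceil$ times:
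   - At $(0,0)$, use any active arm.
   - If $d\ge1$, *move* to the next active arm on the cycle.
   - If $d=0<h$, keep the current arm if it is active. Otherwise skip the step.

To estimate $\mu_a$, list the actions of the steps played so far, latest first, and end with $\emptyset$. In the sum in (2), replace each $\mathbb E_b$ by the average over all plays of $b$ so far. The list contains $\emptyset$, so (2) is exact.

Let $z_l$ be the number of rounds in entry $l$ of the list. The width used for elimination is
$$\varepsilon=\max_{a\text{ active}}\ \sum_{l:B_l\neq\varnothing}\left(4\Lambda\sqrt{\frac{P(B_l)}{z_l}}+\frac{2\Lambda^2}{z_l}\right).\tag{4}$$

Only step $(0,0)$ and the moves can cause switches. By (3), the game ends no later than step $(\ell,k)$. So the algorithm makes at most $1+\ell(N-1)+k=S$ switches and uses at most $S$ arms.

The lengths $n_{h,d}$ start above $\rho$ and grow by a factor of at least $\sqrt2$ per step until they reach $T$. There are therefore at most $U=\log_2T+2$ steps, and each nonempty $B_l$ is a subcube that fixes at most $U+1$ coordinates.

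Apply Bernstein's inequality with $x=\Lambda^2$ to $Y\mathbb 1\{X\in B\}$ over the first $n$ plays of $b$. Take a union bound over all actions $b$, all $n\le T$ and all such subcubes $B$, which is at most $T(2N+1)^{U+2}$ choices. Since $P_b\le2P$ and $p_b/p_a\le2$, all estimates are accurate to the width (4) with probability at least $1-1/T$. We work on this event.

### Regret while observing

If observation continues after round $t\ge\rho$, then both arms of some variable are active. Hence $\Delta_\emptyset\le4\varepsilon\lesssim\Lambda/\sqrt t+\Lambda^2/\rho$. This stage costs $O(\Lambda^2\rho)$.

### Regret while intervening

We claim that at step $(h,d)$, for every active $a$ and every entry with $B_l\ne\varnothing$,
$$\frac{P(B_l)}{z_l}\le\frac2{n_{h,d}}+\frac{2\rho^2}{n_{h,d}^2}.\tag{5}$$

Since $B_l$ is nonempty, $a$ has not been played after entry $l$. A move never jumps over $a$, so the moves after entry $l$ landed on distinct arms, and these lie on distinct variables. If there were $f$ such moves, then $P(B_l)\le2^{-f}$.

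Regard the observation stage as step $(-1,N-1)$. There are three cases.

- Entry $l$ is step $(h,d')$. Then $f=d-d'-1$ and $z_l\ge2^{-(d-d')/2}n_{h,d}$. The ratio is at most $2/n_{h,d}$.
- Entry $l$ is step $(h-1,d')$. Then $f\ge(N-1-d')+d-1$ and $z_l\ge2^{-(N-1-d')/2}n_{h-1}$. The ratio is at most $2^{1-d}/n_{h-1}=2\rho^2/n_{h,d}^2$.
- Entry $l$ is older. This cannot happen, because the steps $(h-1,0),\dots,(h-1,N-1)$ play every arm that stays active.

This proves (5). The step lasts at most $\min\{T,2n_{h,d}\}$ rounds and every $z_l\ge\rho$. Its regret is therefore at most a constant times
$$\min\{T,n_{h,d}\}\cdot U\left(\frac{\Lambda}{\sqrt{n_{h,d}}}+\frac{\Lambda\rho}{n_{h,d}}+\frac{\Lambda^2}\rho\right)\lesssim U\Lambda^2\rho .$$

### Total Regret

The failure event contributes at most $1$. Summing over the steps gives $R_T\lesssim U^2\Lambda^2\rho\lesssim\Lambda^4\rho$, which proves the upper bounds of Theorem 1. The lower bounds come from a construction that works for every $q$.

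## Generalizing to unbalanced q

We first show that small causal effects can be prescribed exactly.

**Lemma 4.** *Let $\theta_1,\dots,\theta_k\in[0,\theta]$. There is a function $f$ of $x_1,\dots,x_k$, with values in $[0,16(1+\sigma_k)\theta]$, such that $\mathbb E_{(i,1)}f-\mathbb E_\emptyset f=\theta_i$ for all $i\le k$.*

*Proof.* Start from singletons, and merge groups of indices for as long as each group can keep $\sum q_i\le\frac12$. At the end all groups but one have sum above $\frac14$, so there are at most $4\sigma_k+1$ groups. For a group $G$, put
$$c=\frac{\sum_{i\in G}q_i\theta_i}{1-\sum_{i\in G}q_i}\le\theta,\qquad \pi_i=\prod_{i'\in G\setminus\{i\}}(1-q_{i'})\ge\tfrac12 .$$
Let $f_G(x)=(\theta_i+c)/\pi_i$ if $i$ is the only index in $G$ with $x_i=1$. Let $f_G(x)=0$ if there is no such index.

Then $0\le f_G\le4\theta$. For $i\in G$ we have $\mathbb E_{(i,1)}f_G=\theta_i+c$, while $\mathbb E_\emptyset f_G=\sum_{i\in G}q_i(\theta_i+c)=c$. Interventions outside $G$ do not affect $f_G$. Take $f=\sum_Gf_G$. ∎

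The next lemma forces a good policy to visit nested sets of arms in successive time windows.

**Lemma 5.** *Let $N\ge k_1\ge\dots\ge k_J\ge2$, $\eta\in(0,1)$ and $R>0$. Put*
$$\sigma=1+\sigma_{k_1},\qquad w_h=\prod_{i\le k_h}(1-q_i),\qquad\gamma=100\sigma R/\eta^2 .$$
*Suppose the reals $t_0,\dots,t_J$ satisfy $t_0\ge\max\{1,\gamma\}$, $t_J\le T/2$ and, for $1\le h\le J$,*
$$t_h\ge4t_{h-1},\qquad w_ht_h\ge\gamma,\qquad k_hw_ht_h^2\ge\gamma^2t_{h-1}.\tag{6}$$
*Let $\tau_{h,i}$ be the first round after $t_{h-1}$ in which $(i,1)$ is chosen, or $\infty$ if there is none. There is a reward function $r_0$ under which every policy with worst-case regret at most $R$ satisfies the following.*

*(i) For each $h$, $\sum_{i\le k_h}\Pr(\tau_{h,i}>t_h)\le3\eta k_h$.*

*(ii) If the policy never makes more than $S$ switches, then $\sum_{i\le k_J}\Pr(F_i)\le2\eta k_J$. Here $F_i$ is the event that $\tau_{J,i}\le t_J$ and that $S$ switches have been made by round $\tau_{J,i}$ inclusive.*

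*Proof.* **The base instance.** Let $g_h=R/(\eta t_h)$ and $K_h=\{(i,1):i\le k_h\}$. Apply Lemma 4 with $\theta_i=g_0$ for $i\le k_J$, and $\theta_i=g_0-g_h$ for $k_{h+1}<i\le k_h$ and $1\le h<J$. Put $r_0=\frac12+f$, which lies in $[0.5,0.66]$.

Actions outside $K_1$ have mean at most $\mu_\emptyset=\mu^*-g_0$. So for each $h$, arms in $K_h$ have gap at most $g_h$, and all other actions have gap at least $g_{h-1}\ge4g_h$.

**The alternatives.** Fix $h$. For $i\le k_h$, let $E_i$ be the set of configurations in which $x_i$ is the only $1$ among the first $k_h$ coordinates. Put
$$v_i=P_{(i,1)}(E_i)\in[w_h,2w_h].$$
The other arms of $K_h$ never produce $E_i$. Any action $b\notin K_h$ has $P_b(E_i)\le2q_iv_i\le v_i$. It follows that
$$\sum_{i\le k_h}P_b(E_i)\le4\sigma w_h\quad\text{for every action }b.\tag{7}$$

Let $r_i^\pm=r_0\pm\delta_i\mathbb 1_{E_i}$, where $\delta_i=2g_h/v_i\le0.02$. This changes the mean of $(i,1)$ by $\pm2g_h$. It leaves the rest of $K_h$ unchanged, and it changes every other mean by at most $2g_h$.

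Under $r_i^+$, every action except $(i,1)$ therefore has gap at least $g_h$. The window $(t_{h-1},t_h]$ contains at least $t_h/2$ rounds, so the regret bound gives
$$\Pr\nolimits_{r_i^+}(\tau_{h,i}>t_h)\le\frac{2R}{g_ht_h}=2\eta .$$
When $h=J$, arm $(i,1)$ has gap at least $2g_J$ under $r_i^-$, since $k_J\ge2$. On $F_i$ the policy must keep this arm for at least $T-t_J\ge t_J$ rounds. Hence $\Pr_{r_i^-}(F_i)\le\eta/2$.

**Change of measure.** Stop the history just after the action of round $\tau_{h,i}$ is chosen, or at the end of the game if $\tau_{h,i}=\infty$. Both events above are determined by this stopped history. Let $D_i$ be the KL divergence of its law under $r_0$ from its law under $r_i^\pm$, for a fixed choice of sign.

The law of $X_t$ given $A_t$ does not depend on $r$, and all reward means lie in $[\frac14,\frac34]$. The chain rule gives $D_i\le6\delta_i^2\,\mathbb E_{r_0}V_i$, where $V_i$ counts the rounds $t<\tau_{h,i}$ with $X_t\in E_i$.

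Any such round either has $t\le t_{h-1}$ or uses an action outside $K_h$. Under $r_0$, the expected number of rounds of these two kinds is at most $t_{h-1}+R/g_{h-1}\le2t_{h-1}$. By (7) and (6),
$$\sum_{i\le k_h}D_i\le6\Big(\frac{2g_h}{w_h}\Big)^2\cdot2t_{h-1}\cdot4\sigma w_h=\frac{192\,\sigma R^2t_{h-1}}{\eta^2w_ht_h^2}\le\eta^2k_h .$$
By Pinsker's inequality and Cauchy–Schwarz, the total variation distances sum to at most $\eta k_h$. Both claims follow. ∎

*Proof of the lower bounds in Theorem 1.* Consider $r=\frac12\pm\epsilon(2x_1-1)$ with $\epsilon=1/(8\sqrt T)$. The two histories have KL divergence at most $24\epsilon^2T=3/8$, so their total variation distance is below $\frac12$. The optimal arms differ, and all other actions have gap at least $\epsilon$. Hence every policy has worst-case regret $\gtrsim\sqrt T$.

We may therefore assume $\Psi\ge4\sqrt T$. We may also assume $S\ge2$, since passing from $S=1$ to $S=2$ changes $\Psi$ by a constant factor. The inequality $\Psi>\sqrt T$ is equivalent to
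$$2^\ell k+(2^\ell-1)(N-1)<\tfrac12\log_2T,$$
so $S\lesssim\log T$.

Take $J=\ell+1$, $k_1=\dots=k_\ell=N$ and $k_J=k+1$. Then $\sum_h(k_h-1)=S-1$, $\sum_hk_h\le2S$ and $\sigma\le S$. Let $\eta=1/(30S)$ and $\rho=\Psi/2$, and choose $R$ so that $\gamma=\rho$. Thus $R\gtrsim\Psi/\log^3T$.

Put $t_0=\rho$ and $t_h=\rho\sqrt{2^{k_h-1}t_{h-1}}$. By (3), $t_J=n_{\ell,k}\le T/2$. Since $\rho^2\ge4T$, backward induction gives $t_{h-1}\le t_h^2/\rho^2\le t_h/4$. Also $w_ht_h^2=\rho^2t_{h-1}/2$. This gives the last condition in (6), and it gives $w_ht_h\ge2t_{h-1}\ge\rho$. So Lemma 5 applies.

Suppose a policy with at most $S$ switches has worst-case regret at most $R$. By exchanging the labels $0$ and $1$ if necessary, we may assume that $A_1$ has the form $(i,1)$ with probability at most $\frac12$. The events in (i) and (ii) have total probability at most $10\eta S=\frac13$. So with positive probability none of them occurs and $A_1$ is not of the form $(i,1)$.

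On this event, the policy spends one switch to reach its first arm of the form $(i,1)$. In window $h$ it spends $k_h-1$ further switches, one at each $\tau_{h,i}$ other than the earliest. So it has made $S$ switches by the latest of the times $\tau_{J,i}$. Then some $F_i$ occurs, which is a contradiction.

For the last statement of the theorem, use the construction for budget $S+1\le N$, which changes $\Psi$ by a constant factor. It has $J=1$ and $k_1=S+1$. By (i), a policy with regret at most $R$ uses $S+1$ different arms with positive probability. ∎

*Proof of Theorem 2(b).* Take $\eta=\frac1{12}$ and $R=e^{\sqrt L}\sqrt{mT}=Te^{\sqrt L-L/2}$. Put
$$\alpha_h=4^{-h-1}L,\qquad t_h=Te^{-\alpha_h},\qquad k_h=\kappa(\alpha_h/2),$$
and let $J$ be the largest index with $\alpha_J\ge3\sqrt L$.

Then $k_h\ge m$ and $\gamma\lesssim LR$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, we have $w_h\ge e^{-\alpha_h}$. Therefore
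$$t_0=Te^{-L/4},\qquad w_ht_h\ge Te^{-L/8},\qquad\frac{k_hw_ht_h^2}{t_{h-1}}\ge mTe^{\alpha_h}\ge e^{\sqrt L}R^2 .$$
Also $t_h/t_{h-1}=e^{3\alpha_h}$. So all hypotheses of Lemma 5 hold for large $L$.

By (i), the policy uses at least $\frac34k_h$ arms in window $h$ in expectation. It therefore makes at least $\frac34k_h-1\ge k_h/4$ switches there in expectation. By (1), $k_1\gtrsim\kappa(L)$, which proves the claim about different arms.

Again by (1), $k_h$ is at least a constant times the sum of the terms of $\Phi$ with indices $2h-2$ and $2h-1$. The terms of $\Phi$ are nonincreasing and $2J=\frac12\log_2L-O(1)$. Hence $\sum_{h\le J}k_h\gtrsim\Phi$. ∎

## Generalizing to unknown q

The lower bound suggests a strategy. In each stage, play the rarest active arms until their probabilities add up to a target, and halve the target from one stage to the next. The weights in Lemma 3 must now be estimated as well.

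**Algorithm 2.** Stop as soon as $T$ rounds have been played. Let $C_0$ be a large universal constant.

1. For $M=1,2,4,\dots$, observe until $\lceil8M\Lambda\rceil$ rounds have passed in total. Let $\hat p_b$ be the frequency of $H_b$. Call arm $b$ *rare* if $\hat p_b<1/M$, and *common* otherwise. Stop at the first $M$ with at most $M$ rare arms.
2. Put $\hat L=\log(T/M)$, $J=\lceil\log_2\hat L\rceil$, $\lambda_h=2^{1-h}\hat L$ and $\nu_h=(T/M)^{1-2^{-h}}$.
3. For each stage $h=1,\dots,J$:
   - Put all active rare arms in $G_h$. Add active common arms in increasing order of $\hat p_b$, until the added values $\hat p_b$ sum to at least $2\lambda_h+4$ or none is left.
   - Play each arm of $G_h$ for $(J+1)z_h$ consecutive rounds, where $z_h=\lceil M\nu_h/|G_h|\rceil$. Split each arm's rounds into equal *pieces* numbered $0,\dots,J$.
   - Estimate the active arms as below, and eliminate at width $\varepsilon_h=C_0\hat L\Lambda/\sqrt{\nu_h}$.
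4. Play any one active arm until the end.

For $a\in G_h$, the estimate is the mean reward in piece $h$ of its plays in stage $h$.

For an active $a\notin G_h$, list the arms of $G_h,G_{h-1},\dots,G_1$ in that order. If this reaches a set that contains $a$, list only $a$ from that set and stop. Then use the sum in (2) with two substitutions:

- Replace each expectation by the average over piece $h$ of the corresponding arm and stage.
- Replace each $p_b$, including $p_a$, by $\bar p_b$. This is the frequency of $H_b$ among the piece-$0$ rounds of stage $h$ in which the variable of $b$ was not set.

Clip the result to $[0,1]$, and use $0$ if $\bar p_a=0$.

In the analysis we let the observation and the stages run past round $T$ if necessary. This can only overcount regret and switches.

**Lemma 6.** *With probability at least $1-1/T$, the following hold.*

*(i) $m/3\le M\le16m$.*

*(ii) For each $h$, $\sum_{b\in G_h}p_b\le24\lambda_h$ and $|G_h|\lesssim\kappa(\lambda_h)$.*

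*(iii) If an active arm $a$ is left out of $G_h$, then $G_h$ involves at least three variables, and*
$$p_a\ge\frac1{2M},\qquad \max_{b\in G_h}p_b\le6p_a,\qquad P_a\Big(X\notin\bigcup_{b\in G_h}H_b\Big)\le e^{-\lambda_h}.$$

*Proof.* The loop certainly stops once $M\ge2N$. By Bernstein's inequality and a union bound, with probability at least $1-1/T$ we have $|\hat p_b-p_b|\le p_b/2+1/(4M)$ for all $b$ and every $M$ tried. Then rare arms have $p_b<3/M$, and common arms have $\hat p_b/2\le p_b\le3\hat p_b$.

(i) All arms except $(1,1),\dots,(m,1)$ have $p_b>1/(m+1)$. So the loop stops as soon as $M\ge8m$. When it stops, $1\ge\sigma_m\ge(m-M)/(2M)$, which gives $m\le3M$.

(ii) The rare arms contribute at most $3$ to the sum, and the common arms at most $3(2\lambda_h+5)$. Since $\lambda_h\ge1$, the total is at most $24\lambda_h$. Any set of arms with total probability at most $\lambda$ has at most $2\kappa(\lambda)$ members. Now apply (1).

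(iii) The arm $a$ is common, and $\hat p_b\le\hat p_a$ for all $b\in G_h$. This gives the first two inequalities. The probabilities in $G_h$ sum to at least $\lambda_h+2\ge3$, and each variable contributes at most $1$. Under $P_a$, a variable other than that of $a$ which contributes $y$ avoids its arms in $G_h$ with probability $1-y\le e^{-y}$. Independence gives the last inequality. ∎

On this event $\hat L=L+O(1)$, and by (1),
$$\sum_h\sum_{b\in G_h}p_b\lesssim L,\qquad\sum_h|G_h|\lesssim\Phi\lesssim mL,\qquad z_h\gtrsim\frac{\nu_h}L.\tag{8}$$

**Lemma 7.** *Given the event of Lemma 6, with probability at least $1-1/T$, every estimate in every stage $h$ is accurate to $\varepsilon_h$.*

*Proof.* Draw in advance an independent sequence of outcomes for each stage, arm and piece. The sets $G_1,\dots,G_h$ and the current active set do not depend on the pieces used for estimation in stage $h$, so we may condition on them. We use Bernstein's inequality $O(NJ)$ times in all, each time with $x=\Lambda$.

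There is nothing to prove if $\varepsilon_h\ge1$. So we may assume that $\Lambda/\nu_h\le C_0^{-2}$. For $a\in G_h$, the claim follows from $z_h\gtrsim\nu_h/L$.

Now let $a\notin G_h$. Part (iii) of Lemma 6 applies to every set that is listed in full.

**The weights.** Since $G_h$ involves at least three variables, each variable is free in at least half of the piece-$0$ rounds. With $\xi=\Lambda/(M\nu_h)$, this gives
$$|\bar p_b-p_b|\le2\sqrt{p_b\xi}+2\xi\quad\text{for all }b.$$
We have $\xi\le2p_a\Lambda/\nu_h$. So for large $C_0$ and every listed $b$,
$$\bar p_a\ge p_a/2,\qquad|p_a/\bar p_a-1|\lesssim\sqrt{\Lambda/\nu_h},\qquad\bar p_b\lesssim p_b+\xi\lesssim p_a .$$
From now on condition on $\bar p$ as well.

**The bias.** The remainder in (2) is zero if $a$ is listed. Otherwise it is at most $e^{-\lambda_1}=M/T\le1/\nu_h$.

An entry with $b_l=a$ has weight exactly $1$. For every other entry, $P_{b_l}(B_l)\le P_{b_l}(H_a)\le p_a$. So the estimated weights change the sum in (2) by at most
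$$2\sum_l|\bar p_{b_l}-p_{b_l}|+\Big|\frac{p_a}{\bar p_a}-1\Big|\sum_lp_{b_l}\lesssim\sqrt{mL^2\xi}+mL\xi+L\sqrt{\frac{\Lambda}{\nu_h}}\lesssim L\sqrt{\frac{\Lambda}{\nu_h}}.$$
Here we used (8) and Cauchy–Schwarz.

**The fluctuation.** Let $u(l)$ be the stage of entry $l$. Before clipping, the estimate is a sum of independent nonnegative terms. All weights are $O(1)$, so each term is at most
$$\beta\lesssim\max_l\frac1{z_{u(l)}}\lesssim\frac L{\nu_1}\le\frac L{\sqrt{\nu_h}}.$$

For $b_l\ne a$, the squared weight is $O((p_{b_l}+\xi)/p_a)$. By Lemma 3 and $P_{b_l}(B_l)\le p_a$, the second moments sum to
$$v\lesssim\sum_l\frac{P_a(B_l)+\xi}{z_{u(l)}}.$$
The sets $B_l$ are disjoint. Those from a stage $u<h$ avoid every $H_b$ with $b\in G_{u+1}$, so their total $P_a$-probability is at most $e^{-\lambda_{u+1}}$. The schedule satisfies $e^{-\lambda_{u+1}}/\nu_u=M/T$. Therefore
$$v\lesssim L\Big(\frac1{\nu_h}+\frac{JM}T\Big)+mL\xi\lesssim\frac{L\Lambda}{\nu_h}.$$

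Bernstein's inequality bounds the fluctuation by $O(L\Lambda/\sqrt{\nu_h})$. None of the implied constants grows with $C_0$, so the total error is at most $\varepsilon_h$ when $C_0$ is large. ∎

*Proof of Theorem 2(a).* The failure events add $O(1)$ to each expectation, so assume the conclusions of Lemmas 6 and 7.

By (8), the number of switches is at most $1+\sum_h|G_h|\lesssim\Phi$. The arms in $\bigcup_hG_h$ have total probability $O(L)$, so there are $O(\kappa(L))$ of them.

Since $|G_h|\lesssim mL\lesssim M\nu_1$, stage $h$ lasts $O(JM\nu_h)$ rounds. The regret has four parts.

- The initial observation costs $O(m\Lambda)$.
- Stage 1 costs $O(JM\nu_1)=O(J\sqrt{MT})$.
- Stage $h+1$ costs $O(JM\nu_{h+1}\varepsilon_h)=O(JL\Lambda\sqrt{MT})$, because $\nu_{h+1}/\sqrt{\nu_h}=\sqrt{T/M}$.
- The final commitment costs at most $4T\varepsilon_J\lesssim L\Lambda\sqrt{MT}$, because $\nu_J\ge T/(eM)$.

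In total, $R_T\lesssim J^2L\Lambda\sqrt{mT}\lesssim\Lambda^3\sqrt{mT}$. ∎
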